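# Sharp Validity Horizons for Target-Only Controllability Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for how long the non-target nodes of a linear network can be ignored in target controllability scoring. The target-only scores are mixed with a small positive allocation and evaluated on the full network. For dissipative dynamics with coupling $\varepsilon$ from non-target to target nodes, the volumetric loss per target at horizon $T$ is $O(\varepsilon T)$ as $\varepsilon T\to0$. For a fixed number of targets whose total damping is bounded away from zero, the relative average-energy loss is $O((\varepsilon^2T)^{1/3})$ as $\varepsilon^2T\to0$. For such targets in an undirected Laplacian network, it is $O(\beta^{1/3})$ uniformly over all horizons as the mean boundary degree $\beta$ tends to zero. These bounds need no stability margin and do not depend on the number of non-target nodes. In the worst case, no rule that reads only the target rows of the system matrix can improve the horizon scales $\varepsilon^{-1}$ and $\varepsilon^{-2}$ or either cube-root rate. Without the mixing, the target-only average-energy score can be infeasible.

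**Index Terms.** Controllability scores, Laplacian dynamics, model reduction, output controllability

## I. Introduction

Controllability scores rank the nodes of a network $\dot x=Ax$ by their shares in an optimal allocation of input strength. The volumetric controllability score (VCS) maximizes the reachable volume, and the average-energy controllability score (AECS) minimizes the mean steering energy [1], [2]. Sato [3] extended both to a set of $m$ target nodes and proposed approximating them from the target block $A_{11}$ alone. In the brain-network experiments of [3, Sec. V], both approximations were accurate at $T=1$, but only the AECS approximation remained accurate at $T=100$. The error bound in [3] does not account for this difference, as is noted there.

The guarantee in [3] passes through the error of the Gramian. If the logarithmic norm of $A$ is zero, [3, Thm. 4] bounds that error by $T^2\|A_{12}\|$, where $A_{12}$ is the block through which non-target nodes act on targets. The bound must then be smaller than the least Gramian eigenvalue. When this eigenvalue stays bounded, one reaches horizons of order $\|A_{12}\|^{-1/2}$ for both criteria.

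Related work treats the approximation of output Gramians [4] and the convergence of scores under discretization at a fixed horizon [5]. Yamada and Sato [6] prove that the full-state scores are locally Lipschitz at Hurwitz matrices, with matrix-dependent constants. Umezu and Sato [7] show that the infinite-horizon full-state AECS involves only the stable modes, whereas the VCS involves all modes. This suggests that the criteria react differently to slow modes. However, these results give no estimate that is uniform over unknown non-target dynamics as the stability margin vanishes. That is the regime of a weakly attached target set in a Laplacian network.

We therefore ask: *given the coupling strength, up to which horizon can a nearly optimal allocation be found without knowing the non-target dynamics?* Our answer has three parts.

1. For arbitrary $A$, we bound the loss of the target-only scores after mixing them with a small positive allocation (Theorem 1). The volumetric loss is controlled by the time integral of the variance of the neglected forcing. The average-energy loss is controlled by the variance itself.

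2. For dissipative networks with $\|A_{12}\|\le\varepsilon$, the mixed VCS is nearly optimal when $\varepsilon T\ll1$. For fixed $m$ and $-\operatorname{tr}A_{11}$ bounded away from zero, the mixed AECS is nearly optimal when $\varepsilon^2T\ll1$, and at all horizons in weakly coupled undirected Laplacian networks (Corollaries 1 and 2). In the latter networks, if the targets induce a fixed graph whose components have at least three nodes, the AECS vectors themselves are close uniformly in $T$ (Theorem 2).

3. We show that both horizon scales, and the cube-root rates for the AECS, are optimal in the worst case among all rules that read only $A_{11}$, $A_{12}$, and $T$ (Theorems 3 and 4). Example 1 shows that the mixing cannot be omitted for the AECS.

Our comparison argument adapts the entropy method for diffusions. Log-determinants and traces of inverses are, up to constants, Gaussian entropies and Fisher informations, which are linked by de Bruijn's identity [8]. Entropy estimates for perturbed drifts appear in [9], and bounds on inverse stationary covariances of Hurwitz systems in [10]. Mixing with a nonsingular design is a standard device in optimal experimental design, whose relation to scoring is described in [11].

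Section II sets up the problem, Section III proves the guarantees, and Section IV proves their sharpness. Section V states what remains open.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the Loewner order. Vector inequalities are entrywise, $[x]_+=\max\{x,0\}$, and $\Delta_m=\{p\in\mathbb R^m:p\ge0,\ \mathbf 1^\top p=1\}$. A matrix $A$ is *dissipative* if $A+A^\top\preceq O$.

## II. Target-Only Controllability Scoring

### A. Full and Reduced Problems

Let the targets be nodes $1,\dots,m$, and write
$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\in\mathbb R^{n\times n},\qquad A_{11}\in\mathbb R^{m\times m}.$$
For a square matrix $M$ of order at least $m$, let $C=(I_m\ \ O)$ have matching size, and define
$$\widetilde W^M(q,t)=\int_0^t e^{Mr}C^\top\operatorname{diag}(q)\,Ce^{M^\top r}\,dr,\qquad W^M(q,t)=C\widetilde W^M(q,t)C^\top .$$
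For $q\ge0$ and $t>0$, the two objectives are
$$f^M_t(q)=-\log\det W^M(q,t),\qquad g^M_t(q)=\operatorname{tr}\big(W^M(q,t)^{-1}\big),$$
with value $+\infty$ when the Gramian is singular. They are finite for $q>0$, convex in $q$, and nonincreasing in $t$ and in each $q_i$.

We omit the superscript for $M=A$ and use a hat for $M=A_{11}$. A star denotes the minimum over $\Delta_m$, which is attained [3, Sec. III-A]. The target scores $p^{\rm VCS},p^{\rm AECS}$ are any minimizers of $f_T,g_T$. The reduced scores $\hat p^{\rm VCS},\hat p^{\rm AECS}$ are any minimizers of $\hat f_T,\hat g_T$. Uniqueness is not assumed. The reduced problem also supplies the rate
$$\omega_T:=\hat g_T^*/m^2 .$$

### B. Safeguard and Neglected Forcing

Fix $d\in\Delta_m$ with $d_i\ge1/(2m)$ for all $i$, and put $D=\operatorname{diag}(d)$. The *safeguarded* version of $p\in\Delta_m$ is
$$S_s(p):=\frac{p+sd}{1+s}\in\Delta_m,\qquad 0<s\le1 .$$

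Fix also a reference matrix $A_0\in\mathbb R^{m\times m}$, and put $R_M:=CM-A_0C$. In the model $M$, the target state $y=Cx$ has drift $A_0y+R_Mx$. We measure the forcing $R_Mx$ by
$$\nu_M(t):=\frac1m\max_{p\in\Delta_m}\operatorname{tr}\big(D^{-1}R_M\widetilde W^M(p,t)R_M^\top\big),\qquad \nu:=\nu_A+\nu_{A_{11}} .$$
These functions are nondecreasing. For $A_0=A_{11}$ and $d=\mathbf 1/m$, $\nu(t)$ is the largest total variance of the signal that non-target nodes send to the targets under white-noise inputs. Laplacian networks will require a different $A_0$.

## III. Performance Guarantees for the Reduced Scores

### A. Comparison Inequalities

We first compare a model $M$ with the reference, giving one of them a little extra budget. Let
$$a>0,\qquad q\ge ad,\qquad q'=q+ad,\qquad \mathbf 1^\top q'\le2. \tag{1}$$
Let $(X,Y)$ be either $(M,A_0)$, called Case 1, or $(A_0,M)$, called Case 2. Put
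$$P=\operatorname{diag}(q)\succeq\tfrac{a}{2m}I,\qquad \Gamma=aD,\qquad U(t)=W^X(q',t),\qquad V(t)=W^Y(q,t).$$
Let $W$ be the Gramian belonging to $M$, so $W=U$ in Case 1 and $W=V$ in Case 2. Let $\widetilde W$ be the corresponding state Gramian, and set $F=R_M\widetilde WC^\top$.

With $\mathcal LZ:=\dot Z-A_0Z-ZA_0^\top$, the differential Lyapunov equations give
$$\begin{aligned}&\text{Case 1:}&&\mathcal LU=P+\Gamma+F+F^\top,&&\mathcal LV=P,\\&\text{Case 2:}&&\mathcal LU=P+\Gamma,&&\mathcal LV=P+F+F^\top .\end{aligned}\tag{2}$$
A Schur complement of the positive semidefinite matrix $\binom{R_M}{C}\widetilde W\binom{R_M}{C}^{\!\top}$ shows that $FW^{-1}F^\top\preceq R_M\widetilde WR_M^\top$. Hence, by (1),
$$\operatorname{tr}\big(\Gamma^{-1}FW^{-1}F^\top\big)\le\frac{2m}{a}\,\nu_M(t).\tag{3}$$
We also use the following consequence of variation of constants, valid for any $A_0$: if $Z(0)=O$ and $\mathcal LZ\succeq O$, then $Z\succeq O$.

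The first lemma treats both criteria at once.

**Lemma 1.** Under (1), in both cases and for every $t>0$,
$$\big[f^X_t(q')-f^Y_t(q)\big]_++\frac a{2m}\int_0^t\big[g^X_r(q')-g^Y_r(q)\big]_+dr\le\frac{2m}a\int_0^t\nu_M(r)\,dr .$$

*Proof.* Put $Q=F^\top\Gamma^{-1}F$, and define $Z$ by $\mathcal LZ=\mathcal LU+Q$ and $Z(0)=O$. We have
$$\Gamma\pm(F+F^\top)+Q=(\Gamma\pm F)^\top\Gamma^{-1}(\Gamma\pm F)\succeq O.$$
Thus (2) gives $\mathcal LZ\succeq\mathcal LV$ in both cases. Consequently $Z\succeq U$ and $Z\succeq V$.

Let $h=\log\det Z-\log\det U\ge0$. Both $Z$ and $U$ equal $t(P+\Gamma)+O(t^2)$ near zero, so $h(0+)=0$. The terms $2\operatorname{tr}A_0$ cancel on differentiation, leaving $\dot h=\operatorname{tr}(Z^{-1}\mathcal LZ)-\operatorname{tr}(U^{-1}\mathcal LU)$. This can be written in two ways:
$$\begin{aligned}\dot h&=\operatorname{tr}(U^{-1}Q)-\operatorname{tr}\big((U^{-1}-Z^{-1})\mathcal LZ\big)\\&=\operatorname{tr}(Z^{-1}Q)-\operatorname{tr}\big((U^{-1}-Z^{-1})\mathcal LU\big).\end{aligned}$$
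In Case 1, use the first line with $U=W$ and $\mathcal LZ\succeq P$. In Case 2, use the second with $Z^{-1}\preceq W^{-1}$ and $\mathcal LU\succeq P$. Since $U^{-1}-Z^{-1}\succeq O$, (3) gives
$$\dot h+\frac a{2m}\operatorname{tr}(U^{-1}-Z^{-1})\le\operatorname{tr}(W^{-1}Q)\le\frac{2m}a\nu_M .$$
Because $Z\succeq V$, the nonnegative quantities $h$ and $\operatorname{tr}(U^{-1}-Z^{-1})$ dominate $f^X_t(q')-f^Y_t(q)$ and $g^X_t(q')-g^Y_t(q)$, respectively. Integration finishes the proof. $\square$

Lemma 1 controls the average-energy error only on average over horizons. To pass to a single horizon, we need two properties of full-state Gramians.

**Lemma 2.** Let $B\in\mathbb R^{m\times m}$, $q>0$, and $q_{\min}=\min_iq_i$.

(a) For $\sigma\ge0$, we have $g_t^{B-\sigma I/2}(q)\le g_t^B(q)+m\sigma/q_{\min}$.

(b) If $\|e^{Br}\|^2\le\chi$ for $0\le r\le t$, and $t'\ge t$, then $g_t^B(q)\le g_{t'}^B(q)+\chi\mathbf 1^\top q/(q_{\min}^2t)$.

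*Proof.* Write $P=\operatorname{diag}(q)$ and $W^B=W^B(q,t)$. Then
$$e^{Bt}Pe^{B^\top t}=BW^B+W^BB^\top+P,\qquad e^{-Bt}W^Be^{-B^\top t}=W^{-B},$$
where $W^{-B}$ is the Gramian of the matrix $-B$. Multiplying the first identity by $(W^B)^{-1}$ and taking traces gives
$$\operatorname{tr}\big(P(W^B)^{-1}\big)=\ell-2\operatorname{tr}B,\qquad \ell:=\operatorname{tr}\big(P(W^{-B})^{-1}\big)\ge0.\tag{4}$$

Replacing $B$ by $B-\sigma I/2$ decreases $W^B$ and increases $W^{-B}$ in the Loewner order, so it does not increase $\ell$. The increment $E\succeq O$ of $(W^B)^{-1}$ therefore satisfies $q_{\min}\operatorname{tr}E\le\operatorname{tr}(PE)\le m\sigma$. This proves (a).

Subtracting (4) at $t'$ from (4) at $t$ similarly gives $q_{\min}(g^B_t(q)-g^B_{t'}(q))\le\ell$, with $\ell$ evaluated at $t$. The hypothesis of (b) implies $W^{-B}\succeq(q_{\min}t/\chi)I$, which proves (b). $\square$

Identity (4) holds whenever the Gramian is nonsingular. Since $\operatorname{diag}(p)\preceq I$ on $\Delta_m$, it implies
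$$\min_{p\in\Delta_m}g_T^B(p)\ge-2\operatorname{tr}B,\qquad\text{and hence}\qquad\omega_T\ge-\frac{2\operatorname{tr}A_{11}}{m^2}.\tag{5}$$

The next estimate holds at each horizon, at the cost of a factor $m$.

**Lemma 3.** Under (1), in both cases, $g_T^X(q')\le g_T^Y(q)+4m^3\nu_M(T)/a^2$.

*Proof.* Take $\sigma>2m\nu_M(T)/a$. By (3), $FW^{-1}F^\top\preceq\sigma\Gamma$ on $(0,T]$. Expanding $(\sigma W\mp F)W^{-1}(\sigma W\mp F)^\top\succeq O$ then gives
$$\pm(F+F^\top)\preceq\sigma W+\Gamma .$$
In Case 1, (2) yields $\mathcal LU+\sigma U\succeq P$, so $U(T)\succeq W^{A_0-\sigma I/2}(q,T)$. In Case 2, it yields $\mathcal LV-\sigma V\preceq P+\Gamma$, so $V(T)\preceq W^{A_0+\sigma I/2}(q',T)$. In either case, Lemma 2(a) gives $g_T^X(q')\le g_T^Y(q)+2m^2\sigma/a$. Let $\sigma\downarrow2m\nu_M(T)/a$. $\square$

### B. Objective Performance

We now compare the full and reduced models by passing through the reference.

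**Theorem 1.** Let $A$ be arbitrary, $T>0$, and $\chi\ge\max_{0\le t\le T}\|e^{A_{11}t}\|^2$. Put
$$\kappa:=\min\{m\nu(T),\ 2\nu(2T)+4\chi/T\}.$$

(i) If $0<\eta\le1$ and $\eta^2\ge6\int_0^T\nu(t)\,dt$, then
$$\hat f_T^*-2m\eta\le f_T^*\le f_T\big(S_\eta(\hat p^{\rm VCS})\big)\le\hat f_T^*+2m\eta .$$

(ii) If $0<\theta\le1$ and $\theta^3\ge36\kappa/\omega_T$, then
$$(1-2\theta)\hat g_T^*\le g_T^*\le g_T\big(S_\theta(\hat p^{\rm AECS})\big)\le(1+\theta)^2\hat g_T^* .$$
In particular, $g_T(S_\theta(\hat p^{\rm AECS}))\le(1+9\theta)g_T^*$ if also $\theta\le1/4$.

*Proof.* Fix $p\in\Delta_m$ and $0<s\le1$. Put $a=s/3$ and $q^{(j)}=p+jad$ for $j=1,2,3$. Let $(X,Y)$ be $(A,A_{11})$ or $(A_{11},A)$, and write
$$e(t)=g_t^X(q^{(3)})-g_t^Y(q^{(1)}).$$
Apply Lemmas 1 and 3 to $(X,A_0)$ with $q=q^{(2)}$, and to $(A_0,Y)$ with $q=q^{(1)}$. Adding the results gives
$$f_T^X(q^{(3)})\le f_T^Y(q^{(1)})+\frac{6m}s\int_0^T\nu(t)\,dt,\tag{6}$$
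$$\int_0^t[e(r)]_+\,dr\le\frac{4m^2}{a^2}\,t\nu(t),\qquad e(T)\le\frac{4m^2}{a^2}\,m\nu(T).\tag{7}$$

Since $f_T^X(S_s(p))=f_T^X(q^{(3)})+m\log(1+s)$, taking $s=\eta$ in (6) gives
$$f_T^X(S_\eta(p))\le f_T^Y(p)+2m\eta.$$
For each choice of $(X,Y)$, let $p$ minimize $f_T^Y$. This proves (i).

We next claim that
$$e(T)\le\frac{4m^2}{a^2}\Big(2\nu(2T)+\frac{4\chi}T\Big).\tag{8}$$
If $X=A$, then (7) provides $t\in[T/2,T]$ with $e(t)\le8m^2\nu(T)/a^2$. Monotonicity and Lemma 2(b) give
$$g_T(q^{(3)})\le g_t(q^{(3)}),\qquad \hat g_t(q^{(1)})\le\hat g_T(q^{(1)})+\frac{16\chi m^2}{a^2T}.$$
If $X=A_{11}$, then (7) provides $t\in[T,2T]$ with $e(t)\le8m^2\nu(2T)/a^2$. Now
$$g_t(q^{(1)})\le g_T(q^{(1)}),\qquad \hat g_T(q^{(3)})\le\hat g_t(q^{(3)})+\frac{8\chi m^2}{a^2T}.$$
Thus (8) holds in both cases.

By (7) and (8), $e(T)\le36m^2\kappa/s^2$. Taking $s=\theta$ gives
$$g_T^X(S_\theta(p))\le(1+\theta)\big(g_T^Y(p)+\theta\hat g_T^*\big).$$
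The choice $X=A$, $p=\hat p^{\rm AECS}$ gives the upper bound in (ii). The choice $X=A_{11}$, $p=p^{\rm AECS}$ gives $g_T^*\ge((1+\theta)^{-1}-\theta)\hat g_T^*\ge(1-2\theta)\hat g_T^*$. Finally, $(1+\theta)^2/(1-2\theta)\le1+9\theta$ for $\theta\le1/4$. $\square$

**Remark 1.** If $\hat p^{\rm AECS}\ge\gamma d$ for some $\gamma>0$, then $\hat p^{\rm AECS}+\theta d\le(1+\theta/\gamma)\hat p^{\rm AECS}$. Under (ii), the unmodified score then satisfies $g_T(\hat p^{\rm AECS})\le(1+\theta/\gamma)(1+\theta)\hat g_T^*$.

### C. Dissipative and Laplacian Networks

It remains to bound $\nu$ without knowing the non-target dynamics.

**Corollary 1.** Suppose that $A$ is dissipative and $\|A_{12}\|\le\varepsilon$, where $\varepsilon>0$. Take $d=\mathbf 1/m$ and
$$\eta=\sqrt3\,\varepsilon T,\qquad\theta^3=\frac{36}{\omega_T}\min\Big\{m\varepsilon^2T,\ 4\varepsilon^2T+\frac4T\Big\}.$$
Then the conclusion of Theorem 1(i) holds if $\eta\le1$, and that of Theorem 1(ii) holds if $\theta\le1$.

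*Proof.* Take $A_0=A_{11}$, so that $R_A=(O\ \ A_{12})$ and $R_{A_{11}}=O$. Both $e^{At}$ and $e^{A_{11}t}$ are contractions. Hence $\chi=1$ is admissible, $\operatorname{tr}\widetilde W^A(p,t)\le t$, and $\nu(t)\le\varepsilon^2t$. $\square$

The sufficient conditions are thus $T\ll1/\varepsilon$ for the VCS and, for fixed $m$, $T\ll\omega_T/\varepsilon^2$ for the AECS. For $T\ge1/\varepsilon$ we have $\theta^3\le288\,\varepsilon^2T/\omega_T$, with a constant independent of $m$.

Now consider Laplacian dynamics
$$\dot x_i=\sum_jw_{ij}(x_j-x_i),\qquad w_{ij}\ge0 .\tag{9}$$
Define the boundary degrees $b_i=\sum_{j>m}w_{ij}$ for $i\le m$, and assume that their mean $\beta=\frac1m\sum_ib_i$ is positive. Choose
$$A_0=A_{11}+\operatorname{diag}(b),\qquad d_i=\frac{1+b_i/\beta}{2m}.\tag{10}$$
Then $-A_0$ is the Laplacian of the subgraph induced by the targets. Since $b=-A_{11}\mathbf 1$, these data are determined by $A_{11}$.

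**Corollary 2.** For (9), suppose that $\pi^\top A=0$ for some $\pi>0$, and put $\chi=\max_{i,j\le m}\pi_i/\pi_j$. Take $d$ from (10) and
$$\theta^3=\frac{144\chi}{\omega_T}\min\Big\{m\beta,\ 2\beta+\frac1T\Big\}.$$
If $\theta\le1$, the conclusion of Theorem 1(ii) holds. For an undirected network, one may take $\pi=\mathbf 1$, and
$$\omega_T\ge\Big(\frac1m\sum_{i\le m}\sqrt{\delta_i}\Big)^2,\qquad\delta_i:=\sum_{j\ne i}w_{ij}.\tag{11}$$

*Proof.* Normalize $\min_{i\le m}\pi_i=1$, and put $\Pi=\operatorname{diag}(\pi)$. From $\pi^\top A=0$,
$$-x^\top(\Pi A+A^\top\Pi)x=\sum_{i,j}\pi_iw_{ij}(x_i-x_j)^2 .$$
Moreover, $(R_Ax)_i=\sum_{j>m}w_{ij}(x_j-x_i)$ and $b_i/d_i\le2m\beta$. The Cauchy–Schwarz inequality therefore gives
$$R_A^\top D^{-1}R_A\preceq-2m\beta\,(\Pi A+A^\top\Pi).\tag{12}$$
For $p\in\Delta_m$, the Lyapunov equation and $\partial_t\widetilde W^A\succeq O$ imply
$$-\operatorname{tr}\big((\Pi A+A^\top\Pi)\widetilde W^A(p,t)\big)\le\sum_{i\le m}\pi_ip_i\le\chi .$$
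Thus $\nu_A(t)\le2\chi\beta$ for all $t$.

The leading $m\times m$ block of (12) is the same inequality for $A_{11}$, with $\Pi_1=C\Pi C^\top$ in place of $\Pi$. Hence $\nu_{A_{11}}(t)\le2\chi\beta$. That block also shows that $y^\top\Pi_1y$ is nonincreasing along $\dot y=A_{11}y$, so $\|e^{A_{11}t}\|^2\le\chi$. Theorem 1 now applies with $\nu\le4\chi\beta$.

For (11), let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $L=-A_{11}\succeq O$. For feasible $p$, the Cauchy–Schwarz inequality gives
$$\hat g_T(p)\ge\sum_j\frac1{v_j^\top\widehat W(p,T)v_j}\ge\sum_j\frac{2\lambda_j}{v_j^\top\operatorname{diag}(p)v_j}\ge2\big(\operatorname{tr}L^{1/2}\big)^2 .$$
Since $L_{ii}=\delta_i$ and $(L^2)_{ii}\le2\delta_i^2$, Hölder's inequality $L_{ii}^3\le((L^{1/2})_{ii})^2(L^2)_{ii}$ gives $(L^{1/2})_{ii}\ge\sqrt{\delta_i/2}$. $\square$

By (5), $\theta$ in Corollary 2 has an upper bound independent of $T$. A positive $\pi$ exists for every strongly connected directed network, even if $A$ is not dissipative.

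Suppose that the network is undirected and all targets have degree $\delta$. Then $\phi=\beta/\delta$ is the conductance of the target set, that is, its cut weight divided by its total degree. Corollary 2 gives
$$\theta^3\le144\Big(2\phi+\frac1{\delta T}\Big),$$
which involves neither $m$ nor $n$.

### D. Accuracy of the Score Vectors

The experiments in [3] measure distances between score vectors. Under a condition on the target subgraph, these distances can also be bounded, and no safeguard is needed.

**Theorem 2.** Fix an undirected weighted graph on the targets, with Laplacian $L_0$, in which every connected component has at least three nodes. There is a constant $K$, depending only on $L_0$, such that
$$\|p^{\rm AECS}-\hat p^{\rm AECS}\|\le K\beta^{1/6}$$
for all $T>0$ and all undirected networks (9) that induce this graph on the targets.

*Proof.* The positive constants $c,K$ below depend only on $L_0$ and may change from line to line. We may assume $\beta\le1$. Use (10), so that $A_0=-L_0$. Write $W^0(\cdot)$ and $g^0$ for the Gramian and objective of $A_0$ at horizon $T$, and let $p^0$ minimize $g^0$ over $\Delta_m$. We first show that
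$$g^0(q)\ge\big(1+c\|q-p^0\|^2\big)g^0(p^0)\qquad(q\in\Delta_m).\tag{13}$$

Let $N$ be the orthogonal projection onto the range of $L_0$, and put $\tau=\min\{T,1\}$. In an eigenbasis of $L_0$, $W^0(x)$ is obtained by multiplying entry $(i,j)$ of $\operatorname{diag}(x)$ by $\int_0^Te^{-(\lambda_i+\lambda_j)t}dt$. This factor is at least $c\tau$, and it is at most $K\tau$ when $\lambda_i>0$. Also, a component with $k\ge3$ nodes contributes
$$\Big(1-\frac2k\Big)\sum_ix_i^2+\frac1{k^2}\Big(\sum_ix_i\Big)^2$$
to $\|N\operatorname{diag}(x)N\|_{\rm F}^2$, where the sums run over the component. Hence, for all $x\in\mathbb R^m$,
$$\|NW^0(x)\|_{\rm F}\le K\tau\|x\|,\qquad\|NW^0(x)N\|_{\rm F}\ge c\tau\|x\|,\tag{14}$$
and $g^0(p^0)\le g^0(\mathbf 1/m)\le K/\tau$.

Assume $g^0(q)<\infty$, and put $J=W^0(q)^{-1}$, $J_0=W^0(p^0)^{-1}$, and $E=W^0(q-p^0)$. For any $W\succ O$, Cauchy–Schwarz gives $W^{-1}\succeq N/\|NWN\|$. Thus $J,J_0\succeq(c/\tau)N$. Optimality of $p^0$ gives $\operatorname{tr}(J_0EJ_0)\le0$, so
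$$g^0(q)-g^0(p^0)=\operatorname{tr}(J_0EJEJ_0)-\operatorname{tr}(J_0EJ_0)\ge\frac c\tau\|NEJ_0\|_{\rm F}^2 .$$
Furthermore,
$$\|NEJ_0\|_{\rm F}\|NE\|_{\rm F}\ge\operatorname{tr}(NEJ_0EN)\ge\frac c\tau\|NEN\|_{\rm F}^2 .$$
By (14), $\|NEJ_0\|_{\rm F}\ge c\|q-p^0\|$. This proves (13).

Now let $M\in\{A,A_{11}\}$ and $s=\beta^{1/3}$. The proof of Corollary 2 gives $\nu_M\le2\beta$. Apply Lemma 3 with $a=s/2$ and $q=p+ad$. In both of its cases,
$$g_T^X(S_s(p))\le(1+s)\big(g_T^Y(p)+32m^3s\big)\qquad(p\in\Delta_m).$$
Apply Case 2 at a minimizer $p^M$ of $g_T^M$, and Case 1 at $p^0$. Since $g^0(p^0)\ge2\operatorname{tr}L_0>0$ by (5), we obtain
$$g^0(S_s(p^M))\le(1+Ks)g^0(p^0).$$
By (13), $\|S_s(p^M)-p^0\|\le K\sqrt s$, and hence $\|p^M-p^0\|\le K\sqrt s$. The triangle inequality for the two choices of $M$ completes the proof. $\square$

## IV. Limits of Target-Only Allocation Rules

Call two networks *indistinguishable* if they have the same $A_{11}$ and $A_{12}$. A rule that reads only these blocks and $T$ returns the same allocation for both. We construct pairs for which every allocation incurs a loss on at least one member.

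### A. The Volumetric Criterion

**Theorem 3.** There is an absolute constant $c>0$ such that, for every $T>0$, there are two indistinguishable undirected Laplacian networks with the following properties.

- The six targets induce two disjoint triangles with unit weights, and $\max\{\beta,\|A_{12}\|\}\le1/T$.
- Every $p\in\Delta_6$ satisfies $f_T(p)-f_T^*\ge c$ on at least one of the networks.
- On both networks, $\|p^{\rm VCS}-\hat p^{\rm VCS}\|\ge c$.

*Proof.* Add non-target nodes $7,\dots,10$. Join node 7 to all targets, node 8 to all nodes of the first triangle, and node 9 to all nodes of the second. Join node 10 to node 8 in the first network and to node 9 in the second. Give every new edge weight $w=\xi_0/T$, where the constant $\xi_0\in(0,1/3]$ is chosen below. Then $\beta=2w$ and $\|A_{12}\|=3w$.

Consider the first network, and let $z$ be the mass that $p$ puts on the first triangle. By symmetry and convexity, averaging $p$ within each triangle preserves $z$ and does not increase $f_T$.

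Let $L'$ be the Laplacian of the new edges with unit weights, and let $v_1,v_2$ be the normalized indicator vectors of the triangles. Define $2\times2$ matrices by
$$H_{ij}(\xi)=v_i^\top e^{-\xi L'}v_j,\qquad V_i=\int_0^{\xi_0}H(\xi)e_ie_i^\top H(\xi)\,d\xi ,$$
where $e_1,e_2$ are the coordinate vectors of $\mathbb R^2$. The zero-sum vectors supported on either triangle are eigenvectors of $A$ with eigenvalue $-3-2w$. On their orthogonal complement, $A=-wL'$. For an averaged allocation, $f_T$ therefore equals, up to an additive constant,
$$\psi(z)=-2\log z-2\log(1-z)-\log\det\big(zV_1+(1-z)V_2\big).$$
This function is strictly convex and independent of $T$. The derivative of the last determinant at $z=1/2$ is $\det V_1-\det V_2$.

The values of $v_i^\top(L')^kv_i$ agree for $i=1,2$ when $k\le2$. For $k=3$, the first exceeds the second by 3, because nodes 8 and 9 have degrees 4 and 3. Also, $v_1^\top L'v_2=0$ and $v_1^\top(L')^2v_2=3$. With $H_\pm=H_{11}\pm H_{22}$, this gives
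$$H_+=2+O(\xi),\qquad H_-=-\tfrac12\xi^3+O(\xi^4),\qquad H_{12}=\tfrac32\xi^2+O(\xi^3).$$
Using inner products in $L^2(0,\xi_0)$, we obtain
$$\begin{aligned}\det V_1-\det V_2&=\langle H_{12},H_{12}\rangle\langle H_+,H_-\rangle-\langle H_+,H_{12}\rangle\langle H_-,H_{12}\rangle\\&=\Big(-\frac9{80}+\frac18\Big)\xi_0^9+O(\xi_0^{10}).\end{aligned}$$
Fix $\xi_0$ so small that this is positive. The minimizer $z^*$ of $\psi$ then exceeds $1/2$.

For the second network, the corresponding function is $\psi(1-z)$. Every $p$ thus loses at least $\psi(1/2)-\psi(z^*)>0$ on one network. The target VCS has $z=z^*$ or $z=1-z^*$. The reduced VCS has $z=1/2$, since $A_{11}$ has two diagonal blocks of size three and its objective separates with the term $-3\log z-3\log(1-z)$. $\square$

Thus, once $T\ge1/\varepsilon$, no target-only rule has vanishing worst-case volumetric loss. The two triangles satisfy the hypothesis of Theorem 2. On these same networks, therefore, the error of the reduced AECS tends to zero as $T\to\infty$, while that of the reduced VCS does not.

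### B. The Average-Energy Criterion

**Theorem 4.** There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, each of the following settings contains an indistinguishable pair with $\operatorname{tr}A_{11}\le-1$ for which every $p\in\Delta_m$ satisfies
$$\frac{g_T(p)}{g_T^*}\ge1+c\min\{1,\varepsilon^2T\}^{1/3}$$
on at least one member:

(a) dissipative networks with $m=3$ and $\|A_{12}\|\le\varepsilon$, at any prescribed $T\ge1/\varepsilon$;

(b) undirected Laplacian networks with $m=4$ and $\beta=3\varepsilon/4$, at $T=1/\varepsilon$.

In (b), the loss is at least $c\beta^{1/3}$. In view of (5), these bounds match the rates in Corollaries 1 and 2.

*Proof.* Put $\zeta=\varepsilon^2T$, so that $1/T\le\zeta$. Let $\lambda\in(0,1]$ be an absolute constant chosen below, and take $\varepsilon_0\le\lambda^3$. We may assume $\zeta\le\lambda^3$. This is automatic in (b). If it fails in (a), replace $\varepsilon$ by the smaller value $(\lambda^3/T)^{1/2}$, which preserves $1/T\le\zeta$ and changes only $c$. Set
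$$\alpha=\lambda\zeta^{2/3},\qquad k=\alpha T .$$
Then $1/T\le\zeta\le\alpha\le1$ and $k\ge1$.

Write $x_\pm=(x_1\pm x_2)/\sqrt2$ and $z=1-p_1-p_2$. We construct networks I and II whose objectives satisfy
$$g^{\rm I}(p)\ge\frac G{1-z},\qquad\min g^{\rm I}\le G+\frac{K\alpha^2}\zeta,\tag{15}$$
$$g^{\rm II}(p)\ge G+\frac{2\alpha}z,\qquad\min g^{\rm II}\le G+K\sqrt\alpha.\tag{16}$$
Here $4\le G\le9$, and $K\ge1$ is absolute and independent of $\lambda$.

These estimates suffice. Choose $\lambda^{3/2}=K^{-2}$, so that $K\alpha^2/\zeta=\sqrt\alpha/K$. If $z\le\sqrt\alpha/K$, then $p$ loses at least $K\sqrt\alpha$ on network II. Otherwise it loses at least $3\sqrt\alpha/K$ on network I. Both optimal values are at most $9+K$, and $\sqrt\alpha=\sqrt\lambda\,\zeta^{1/3}$.

In all the constructions, $x_-$ decouples and decays at a rate $\rho\in[1,2]$. Its diagonal Gramian entry is $(1-z)/G$, where $G=2/\int_0^Te^{-2\rho t}dt\in[4,9]$. For lower bounds we use $\operatorname{tr}W^{-1}\ge\sum_j(v_j^\top Wv_j)^{-1}$ for orthonormal vectors $v_j$. This already gives the first inequality in (15).

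*Construction (a).* Let node 4 be the only non-target node, and set
$$\dot x_-=-x_-,\qquad\dot x_+=-\frac{x_+}T,\qquad\dot x_3=-\alpha x_3+\varepsilon x_4,\qquad\dot x_4=\frac{\iota x_+-x_4}T,$$
with $\iota=1$ in network I and $\iota=0$ in network II. Both are dissipative, because $\varepsilon^2T\le\alpha$ implies
$$x^\top Ax\le-\frac3{4T}x_4^2+\varepsilon x_3x_4-\alpha x_3^2\le0 .$$

In network II, node 4 is never excited. The Gramian entry of $x_3$ is $z(1-e^{-2k})/(2\alpha)$, which gives the lower bound in (16). If $p_1=p_2$, the Gramian is diagonal in the coordinates $x_-,x_+,x_3$, and
$$g^{\rm II}(p)\le\frac{G+O(1/T)}{1-z}+\frac{O(\alpha)}z .\tag{17}$$
Taking $z=\sqrt\alpha/2$ gives the upper bound in (16).

In network I, take $p=(1/2,1/2,0)$. In the time variable $\xi=t/T$, the response to a unit impulse in $x_+$ has $x_+=e^{-\xi}$ and $x_3=(\varepsilon/\alpha)h_k(\xi)$, where
$$h_k(\xi)=k\int_0^\xi e^{-k(\xi-r)}re^{-r}dr,\qquad h_\infty(\xi)=\xi e^{-\xi}.$$
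The map $k\mapsto h_k\in L^2(0,1)$ is continuous on $[1,\infty]$. Each $h_k$ is a nonzero continuous function vanishing at zero, so it is linearly independent of $e^{-\xi}$. By compactness, their Gram matrices are uniformly positive definite. Hence $g^{\rm I}(p)\le G+O(1/T+\alpha^2/\zeta)$. Since $1/T\le\zeta\le\alpha^2/\zeta$, this proves (15).

*Construction (b).* Let nodes 5 and 6 be non-target nodes. Give edge $\{1,2\}$ weight $1/2$, edge $\{3,4\}$ weight $\alpha/2$, and edges $\{1,5\},\{2,5\},\{3,6\}$ weight $\varepsilon$. Network I also has edge $\{5,6\}$ with weight $\varepsilon$. Here $\rho=1+\varepsilon$. Put $y_\pm=(x_3\pm x_4)/\sqrt2$.

In network II, $\{3,4,6\}$ is a connected component. Its Laplacian $L$ and state Gramian satisfy $2\operatorname{tr}(L\widetilde W)\le z$, as in the proof of Corollary 2. Since $x^\top Lx\ge\alpha y_-^2$, the Gramian entry of $y_-$ is at most $z/(2\alpha)$. This gives the lower bound in (16).

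Moreover, $\|L\|\le3\alpha$. For $t\le1/(12\alpha)\le T$, the target block of $e^{-Lt}$ is therefore within $1/4$ of the identity in norm. If $p_3=p_4=z/2$, the Gramian of nodes 3 and 4 is thus at least $zI/(48\alpha)$. Taking also $p_1=p_2$ gives (17), and hence the upper bound in (16).

In network I, take $p=(1/2,1/2,0,0)$, and again consider a unit impulse in $x_+$. With primes denoting derivatives in $\xi=t/T$,
$$\begin{gathered}x_+'=-x_++\sqrt2x_5,\qquad x_5'=\sqrt2x_+-3x_5+x_6,\qquad x_6'=x_5-2x_6+x_3,\\ y_+'=(x_6-x_3)/\sqrt2,\qquad y_-'=-ky_-+y_+',\end{gathered}$$
where $x_3=(y_++y_-)/\sqrt2$. The state has norm at most one, so $y_-=O(1/k)$. As $k\to\infty$, the other variables and $y_+'$ therefore converge uniformly on $[0,1]$ to those obtained from the first four equations with $y_-=0$. By the last equation, $ky_-$ converges in $L^2(0,1)$ to the limit of $y_+'$.

The limits of $x_+$, $ky_-$, and $y_+$ vanish at zero to the exact orders 0, 2, and 3, so they are linearly independent. The Gram matrix of these three functions is thus uniformly positive definite for $k\ge k_0$, with $k_0$ absolute. It follows that
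$$g^{\rm I}(p)\le G+O(k^2/T)=G+O(\alpha^2/\zeta).$$
Finally, $k=\lambda\varepsilon^{-1/3}\ge k_0$ if $\varepsilon_0$ is chosen small enough after $\lambda$. This proves (15). $\square$

### C. Necessity of the Safeguard

The unmodified reduced AECS need not even be feasible, however weak the coupling is.

**Example 1.** Consider an undirected Laplacian network with targets $1,\dots,5$ and non-target node 6. Give edge $\{1,2\}$ weight 1, and give weight $\varepsilon$ to
$$\{1,3\},\ \{2,3\},\ \{1,4\},\ \{2,4\},\ \{3,5\},\ \{4,6\}.$$
Let $T=1/\varepsilon$, with $x_\pm$ and $z$ as above. In the reduced model, $x_-$ decouples. In time $\xi=t/T$, the other variables satisfy
$$\begin{aligned}x_+'&=-2x_++\sqrt2(x_3+x_4),&x_3'&=\sqrt2x_+-3x_3+x_5,\\x_4'&=\sqrt2x_+-3x_4,&x_5'&=x_3-x_5 .\end{aligned}$$
This symmetric system is controllable from $x_+$. Indeed, an eigenvector with $x_+=0$ has $x_3=-x_4$. If $x_4=0$, the vector vanishes. Otherwise its eigenvalue is $-3$, which forces $x_5=0$ and then $x_3=0$, a contradiction.

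For $p_1=p_2$ we therefore have $\hat g_T(p)=G/(1-z)+\varepsilon\varphi(p)$ with $G\ge8$. Here $\varphi$ is convex, independent of $\varepsilon$, and differentiable at $p^0=(1/2,1/2,0,0,0)$. Hence
$$\hat g_T(p)-\hat g_T(p^0)\ge(8-K\varepsilon)z$$
for an absolute constant $K$. Averaging $p_1$ and $p_2$ preserves $z$ and does not increase $\hat g_T$. So for small $\varepsilon$, every reduced AECS is supported on nodes 1 and 2.

The full network, however, is invariant under the permutation $(3\ 4)(5\ 6)$. Starting from the origin, inputs at nodes 1 and 2 keep $x_3=x_4$. Thus $g_T(\hat p^{\rm AECS})=+\infty$. By Corollary 2, the safeguarded score is within a factor $1+O(\varepsilon^{1/3})$ of optimal.

## V. Conclusions

### A. Summary

In dissipative networks with coupling $\varepsilon$, safeguarded target-only scoring remains valid for the VCS up to the horizon scale $\varepsilon^{-1}$. For a fixed number of targets with total damping bounded away from zero, it remains valid for the AECS up to the scale $\varepsilon^{-2}$, and at all horizons in weakly coupled undirected Laplacian networks. These scales and the cube-root loss rates are worst-case optimal among target-only rules.

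### B. Future Work

The separation has the same direction as the long-horizon observations in [3]. Our constants, however, are too large to certify those experiments, where the coupling is not small. We also do not claim that the exponent $1/6$ in Theorem 2, or the rate $\varepsilon T$ below the volumetric threshold, is sharp. Finally, it is open whether the term $\chi/T$ can be removed from Theorem 1. Removing it would give a constant independent of $m$ at short horizons as well.

## References

[1] K. Sato and S. Terasaki, "Controllability scores for selecting control nodes of large-scale network systems," *IEEE Trans. Autom. Control*, vol. 69, no. 7, 2024.

[2] K. Sato and R. Kawamura, "Uniqueness analysis of controllability scores and their application to brain networks," arXiv:2408.03023.

[3] K. Sato, "Controllability allocation scores for targeted network intervention," arXiv:2510.13354.

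[4] G. Casadei, C. Canudas-de-Wit, and S. Zampieri, "Model reduction based approximation of the output controllability Gramian in large-scale networks," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 4, 2020.

[5] D. Inoue and K. Sato, "Controllability allocation scores for linear infinite-dimensional systems," arXiv:2610.28205.

[6] R. Yamada and K. Sato, "Robustness of controllability scores for stable linear network systems," arXiv:2611.13645.

[7] K. Umezu and K. Sato, "Infinite-horizon controllability scores for linear time-invariant systems," arXiv:2601.10260.

[8] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, pp. 101–112, 1959.

[9] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, "Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations," *J. Funct. Anal.*, vol. 271, pp. 1262–1300, 2016.

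[10] I. G. Vladimirov, "Entropy bounds for invariant measure perturbations in stochastic systems with uncertain noise," arXiv:2305.12936.

[11] K. Sato, "Relationship between controllability scoring and optimal experimental design," arXiv:2602.11921.
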